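# A Counter-Example to the Quadratic Conjecture for Nearest Neighbor Decision Boundaries and Nonobtuse Triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bishop showed that every planar straight line graph with $n$ vertices has a conforming nonobtuse triangulation of size $O(n^{2.5})$. It follows that the Euclidean nearest neighbor rule can reproduce any $n$-vertex polygonal decision boundary in the plane with $O(n^{2.5})$ prototypes. He conjectured that $O(n^2)$ triangles suffice, which would match the known examples. In this note we disprove the conjecture. We construct a simple polygon with at most $n$ vertices that requires $\Omega(n^2\,2^{\log^* n})$ prototypes to be reproduced exactly, wherever they are placed. The same lower bound holds for conforming Gabriel and nonobtuse triangulations of planar straight line graphs.

## 1. Introduction

The nearest neighbor rule (NN-rule) [CH67] stores a finite set $P$ of labelled points, called *prototypes*, and gives a new point the label of the prototype closest to it. Since Hart [Ha68], many *condensing* schemes have been devised to make $P$ small. Tomek [To76] proposed selecting pairs of oppositely labelled points whose diametral disk is empty. Toussaint [To94] identified these as Gabriel pairs and showed that they may misclassify even the training data. He also emphasized a stronger requirement, *decision-boundary consistency*: the condensed set should divide space among the classes exactly as the original set does.

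Voronoi condensing [TBP84] meets this requirement. The points it retains can be found by output-sensitive algorithms [Ep22], and the smallest equivalent subsets are studied in [RW23]. These results leave a basic question unanswered. If the boundary itself is simple, how few prototypes can represent it?

Salzberg, Delcher, Heath and Kasif [SDHK95] posed this question in its most favorable form, in which the prototypes may be placed anywhere. We work in the Euclidean plane. A labelled set $P$ *realizes* a polygon $Q$ if, ties aside, the NN-rule assigns class 1 to the interior of $Q$ and class 2 to the exterior. A convex $n$-gon is realized by $n+1$ prototypes. For general boundaries, [SDHK95] reduced the problem to nonobtuse triangulation, and Bishop [Bi16] obtained the bound $O(n^{2.5})$ by that route.

To our knowledge, the best lower bound for such triangulations has remained the quadratic one in Bern and Eppstein [BE92], and no superquadratic bound was known for prototypes. We show that neither problem has a quadratic solution. Before giving the example we state the conjecture and isolate the property that the two problems share.

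## 2. The Quadratic Conjecture

A *planar straight line graph* (PSLG) $\Gamma$ is a finite set of vertices together with non-crossing segments joining some of them. Let $P$ be a finite point set.

- $P$ is a *Voronoi cover* of $\Gamma$ if every point on an edge of $\Gamma$ has at least two nearest points in $P$. A set that realizes a polygon is a Voronoi cover of its boundary, because the NN-rule is constant near any point with a unique nearest prototype.
- $P$ is a *Gabriel cover* of $\Gamma$ if every edge of $\Gamma$ is a union of segments $pq$, with $p,q\in P$, whose open diametral disks contain no point of $P$.
- A triangulation of the convex hull of $P$, with vertex set $P$, *conforms* to $\Gamma$ if its vertices and edges cover $\Gamma$. It is *nonobtuse* if no angle exceeds $90^\circ$.

The vertex set of a conforming nonobtuse triangulation is a Gabriel cover. Indeed, such a triangulation is Delaunay, and the half of a diametral disk that faces an incident triangle lies in the circumdisk of that triangle.

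The interior of a polygon has a nonobtuse triangulation of linear size [BMR95]. The difficulty arises when both sides of an edge must agree. Bishop [Bi16] proved that every PSLG with $n$ vertices has all three objects above, of size $O(n^{2.5})$. He obtained $O(n^2)$ triangles when $\Gamma$ is a triangulation of a simple polygon, and $O(n^2/\theta^2)$ triangles for any $\Gamma$ when angles up to $90^\circ+\theta$ are allowed. He also proposed the following [Bi18].

**Conjecture:** *Every PSLG with $n$ vertices has a conforming nonobtuse triangulation with $O(n^2)$ triangles.*

This would give quadratic Gabriel covers and, by [SDHK95], quadratic Voronoi covers.

Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$. Let $\log^* n$ be the least $i$ with $\operatorname{tow}(i)\ge n$. Our results are as follows.

**Theorem:** *For every $n>2^{16}$ there is a PSLG $\Gamma$ with at most $n$ vertices such that every Voronoi cover and every Gabriel cover of $\Gamma$ has at least*
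$$2^{-14}\,n^2\,2^{\log^* n}$$
*points. In particular, every conforming nonobtuse triangulation has at least this many vertices.*

**Corollary:** *There is a constant $c>0$ such that, for all sufficiently large $n$, some simple polygon with at most $n$ vertices cannot be realized by fewer than $c\,n^2\,2^{\log^* n}$ prototypes.*

We treat both kinds of cover together. Say that $P$ *mirrors* an edge $e$ at a point $x\in e$ if, for some point of $P$ nearest to $x$, the reflection of that point in the line of $e$ also belongs to $P$. A point on the line is its own reflection.

**Lemma 1:** *A Voronoi cover or a Gabriel cover of $\Gamma$ mirrors every edge at every point.*

**Proof:** Let $P$ be a Voronoi cover. All but finitely many points $x\in e$ lie on no bisector of two points of $P$ other than the line of $e$. Two nearest neighbors of such an $x$ are therefore reflections of each other in that line. Since $P$ is finite, the property passes by a limit to the remaining points of $e$.

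Let $P$ be a Gabriel cover, and let $x$ lie on one of the segments $pq\subset e$, with $|x-p|\le|x-q|$. The open disk about $x$ of radius $|x-p|$ lies in the diametral disk of $pq$. Hence $p$ is nearest to $x$, and $p$ is its own reflection. ∎

Write $g(x)$ for the distance from $x$ to $P$. Always $g(z)\le g(x)+|z-x|$. A step perpendicular to a mirrored edge satisfies a stronger inequality.

**Lemma 2:** *Suppose $P$ mirrors $e$ at $x$. Let $z\ne x$ be any point with $z-x$ perpendicular to $e$. Then:*

*(a) $g(z)^2\le g(x)^2+|z-x|^2$.*

*(b) Every point of $P$ nearest to $z$ lies in the closed half-plane that contains $z$ and is bounded by the line of $e$.*

**Proof:** Both members of the mirror pair are nearest to $x$. One of them, $p$, satisfies $(z-x)\cdot(p-x)\ge0$. Expanding $|(z-x)-(p-x)|^2$ gives (a).

Let $q$ be nearest to $z$. Adding $|z-q|^2\le|z-p|^2$ and $|x-p|^2\le|x-q|^2$ gives $(z-x)\cdot(q-p)\ge0$. Hence $(z-x)\cdot(q-x)\ge0$, which is (b). ∎

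Note that the segment $xz$ is allowed to cross other edges of $\Gamma$.

## 3. The Counter-Example

In the classical quadratic examples [BE92], [ET93], about $n$ small features each force a chain of points across about $n$ long edges. We shall make each chain cross the long edges $2^h$ times, where $h$ is unbounded.

The chains are turned around by fans of segments. Fans acting as reflections of a line appear in [Bi16, Fig. 15]. Bishop's upper bound rests on the fact that chains can bend and merge, and our task is to prevent this without using too many segments. A fan needs many segments to keep nearby chains apart, but one fan can serve any number of different scales. We use this sharing at $h$ levels.

### 3.1 Fans

We identify a real number $x$ with the point $(x,0)$ of the horizontal axis. Let $k\ge2^{12}$ be an integer, and put
$$v_a=\left(1-\tfrac ak,\ 1-\left|1-\tfrac ak\right|\right),\qquad a=0,\dots,2k.$$
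These vectors run from $(1,0)$ through $(0,1)$ to $(-1,0)$, and their lengths lie between $1/\sqrt2$ and $1$.

The *upper fan* with center $c$ on the axis, size $k$, and radii $0<\rho<R$ consists of the $2k-1$ *spokes*
$$\{c+\lambda v_a:\ \rho\le\lambda\le R\},\qquad a=1,\dots,2k-1.$$
A *lower fan* is the reflection of an upper fan in the axis. The spokes are pairwise disjoint, miss the axis, and lie within distance $R$ of $c$.

**Lemma 3:** *Suppose $\Gamma$ contains such a fan and an edge containing $[c-R,c+R]$. Let $P$ mirror these edges at every point. If $\rho<t\le 2R/3$, then*
$$|g(c+t)-g(c-t)|\le \frac{3t}{\sqrt k}.$$

**Proof:** By symmetry it suffices to take an upper fan and bound $g(c-t)-g(c+t)$ from above.

Let $\theta_a$ be the angle between $v_{a-1}$ and $v_a$. The segment joining these vectors has length $\sqrt2/k$ and stays at distance at least $1/\sqrt2$ from the origin. Thus $\theta_a\le 2/k$. Since $\sum\theta_a=\pi$, we have $\sum\tan^2\theta_a\le 7/k$.

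Start at $x_0=c+t$. From $x_{a-1}$, move perpendicularly to $v_{a-1}$ until meeting the ray from $c$ in direction $v_a$. Call the meeting point $x_a$, and put $t_a=|x_a-c|$. Then
$$t_a^2=t_{a-1}^2(1+\tan^2\theta_a),\qquad |x_a-x_{a-1}|^2=t_a^2-t_{a-1}^2 .$$
Consequently $t_{2k}^2\le t^2e^{7/k}\le t^2(1+8/k)$. All the $t_a$ therefore lie strictly between $\rho$ and $R/\sqrt2$, so $x_1,\dots,x_{2k-1}$ are interior points of the spokes.

Lemma 2(a) applies to every step, and the squared step lengths telescope:
$$g(x_{2k})^2\le g(x_0)^2+t_{2k}^2-t^2\le g(x_0)^2+8t^2/k.$$
The point $x_{2k}=c-t_{2k}$ is within $4t/k$ of $c-t$. Hence
$$g(c-t)\le g(c+t)+t\sqrt{8/k}+4t/k\le g(c+t)+3t/\sqrt k.\qquad∎$$

### 3.2 The graph

Fix $h\ge1$ and integers $m_1,\dots,m_h$ satisfying
$$m_j\ge 2^{12+10s_j},\qquad\text{where } s_j=m_{j+1}+\dots+m_h \text{ and } s_h=0. \tag{1}$$
Put
$$N=m_1m_2\cdots m_h,\qquad \delta=8^{-(m_1+\dots+m_h)}.$$

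An *address* is a sequence $(i_1,\dots,i_h)$ of integers with $1\le i_j\le m_j$. There are $N$ addresses. Each determines the lengths
$$r_0=1,\qquad r_j=8^{-(i_1+\dots+i_j)}\quad(1\le j\le h).$$
For $1\le j\le h$ these satisfy
$$\delta\le r_j\le r_{j-1}/8,\qquad r_j\le 8^{s_j}r_h. \tag{2}$$

The *stations* of the address are the $2^h$ points of the axis
$$x_\varepsilon=\varepsilon_1r_1+\dots+\varepsilon_hr_h,\qquad \varepsilon\in\{-1,+1\}^h .$$
The station with all signs negative is the *source* of the address. The graph $\Gamma$ has three kinds of pieces.

**Fans.** A fan of *order* $j$ has size $m_j$ and radii $\rho=\delta/2$ and $R=r_{j-1}/4$. There is one fan of order 1, an upper fan centered at $0$. For each $j\ge2$ and each initial sequence $(i_1,\dots,i_{j-1})$ there is one fan of order $j$, a lower fan centered at
$$-r_1-\dots-r_{j-2}+r_{j-1}.$$

**Squares.** For each address, with source $x$, there is the boundary of the axis-parallel square of side $r_h/16$ centered at $(x,-r_h/16)$. It lies below the axis and within distance $r_h/8$ of $x$.

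**Bars.** Put $H=\delta/(4m_1)$ and $\eta=H/(2N)$. The bars are the boundaries of the $N$ rectangles
$$[-1,1]\times[2b\eta,(2b+1)\eta],\qquad b=0,\dots,N-1.$$
The bottom side of the lowest bar is the edge on the axis required by Lemma 3.

There are $m_1\cdots m_{j-1}$ fans of order $j$. The total number of spokes is therefore less than
$$2\sum_{j=1}^h m_1\cdots m_j\le4N.$$
Thus $\Gamma$ has at most $8N+4N+4N=16N$ vertices.

**Lemma 4:** *The spokes, squares and bars are pairwise disjoint. So are the $2^hN$ disks obtained by taking, for every address, the disks of radius $r_h/3$ about its stations.*

**Proof:** Each station and each center of a lower fan is given as a finite sum $\sum_a d_a8^{-a}$ with digits $d_a\in\{-1,0,1\}$. End its digit string at the last nonzero digit. If this digit is in position $a$, call $8^{-a}$ the *scale* of the point.

Suppose neither of two strings is a prefix of the other, and let $a$ be the first position in which they differ. Both scales are at most $8^{-a}$. The distance between the two points is at least
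$$8^{-a}-2\sum_{b>a}8^{-b}=\tfrac57\,8^{-a}.$$
Since $2/3<5/7$, the disks about the two points with radii one third of their respective scales are disjoint.

The strings of the stations are distinct, and each has exactly $h$ nonzero digits. Hence none is a prefix of another. A station has scale $r_h$, which proves the second assertion.

The string of the center of a lower fan has fewer than $h$ nonzero digits, and its only $+1$ is its last digit. The string of a source has $h$ nonzero digits, all equal to $-1$. In this family too, no string is a prefix of another. Each lower fan or square lies in the corresponding disk, so these pieces are pairwise disjoint.

Finally, these pieces lie strictly below the axis, the bars have heights in $[0,H)$, and the spokes of the upper fan have height at least $\delta/(2m_1)=2H$. ∎

### 3.3 Counting the points

Let $P$ be a Voronoi cover or a Gabriel cover of $\Gamma$.

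**Lemma 5:** *Every station $x_\varepsilon$ of every address satisfies $g(x_\varepsilon)\le r_h/4$.*

**Proof:** Fix the address. Apply Lemma 2(b) to the center of its square and the midpoints of the four sides. It shows that $P$ has a point in the closed square. Thus $g\le r_h/8$ at the source.

Let $F_j$ be the operation that reverses the signs $\varepsilon_j,\dots,\varepsilon_h$. Form a graph on $\{-1,+1\}^h$ whose edges we call *moves*:

- A move of order 1 joins any $\varepsilon$ to $F_1\varepsilon$.
- A move of order $j\ge2$ joins $\varepsilon$ to $F_j\varepsilon$, provided that $\varepsilon_1=\dots=\varepsilon_{j-2}=-1$ and $\varepsilon_{j-1}=+1$.

There are exactly $2^{h-j}$ moves of order $j$. After a change of notation these are the moves of the Chinese rings puzzle, that is, of the reflected Gray code. For $h=3$ they form the path
$$({-}{-}{-}),\ ({+}{+}{+}),\ ({+}{-}{-}),\ ({-}{+}{+}),\ ({-}{+}{-}),\ ({+}{-}{+}),\ ({+}{+}{-}),\ ({-}{-}{+}).$$

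We claim that the graph is connected. We show by induction on $j$ that every $\varepsilon$ is connected to $F_j\varepsilon$. This is clear for $j=1$. For $j\ge2$, use some of $F_1,\dots,F_{j-1}$ to bring the first $j-1$ signs to the required pattern. Make the move of order $j$, and then apply the same preliminary operations again. The operations are commuting involutions, so the net effect is $F_j$. Products of $F_1,\dots,F_h$ give all sign changes, and the claim follows.

Now consider a move of order $j$. Its two stations are $c+t$ and $c-t$, where $c$ is the center of the fan of order $j$ belonging to this address and
$$t=|\varepsilon_jr_j+\dots+\varepsilon_hr_h|.$$
By (2),
$$\frac\delta2<\frac67r_j\le t\le\frac87r_j\le\frac{r_{j-1}}7<\frac23\cdot\frac{r_{j-1}}4 .$$
Lemma 3 therefore applies. By (1) and (2), the values of $g$ at the two stations differ by at most
$$\frac{3t}{\sqrt{m_j}}\le\frac{4\cdot8^{s_j}r_h}{64\cdot32^{s_j}}=\frac{r_h}{16}\,4^{-s_j}\le\frac{r_h}{16}\,4^{-(h-j)}.$$

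Join the source to $\varepsilon$ by a path that uses each move at most once. Then
$$g(x_\varepsilon)\le\frac{r_h}8+\frac{r_h}{16}\sum_{j=1}^h2^{h-j}\,4^{-(h-j)}\le\frac{r_h}4 .\qquad∎$$

**Lemma 6:** *$P$ has at least $2^hN^2$ points.*

**Proof:** Fix a station $x$. For each bar, let $z$ be the point directly above $x$ and midway between the two long sides of that bar. Let $q\in P$ be nearest to $z$. Lemma 2(b), applied to both long sides, shows that the height of $q$ lies between their heights. Different bars therefore give different points $q$.

By Lemma 5,
$$|q-x|\le g(z)+H\le g(x)+2H\le r_h/4+2H<r_h/3.$$
Thus each of the $2^hN$ disjoint disks in Lemma 4 contains at least $N$ points of $P$. ∎

**Proof of the Theorem:** Define
$$u_1=2^{12},\qquad u_{i+1}=2^{12+10(u_1+\dots+u_i)},\qquad N_i=u_1\cdots u_i.$$
We have $16N_1=2^{16}=\operatorname{tow}(4)$. Since $u_1+\dots+u_i\le N_i$,
$$16N_{i+1}\le2^{16}N_i\,2^{10N_i}\le2^{16N_i}.$$
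By induction, $16N_i\le\operatorname{tow}(i+3)$.

Given $n>2^{16}$, put $h=\log^*n-4\ge1$. Then $16N_h\le\operatorname{tow}(\log^*n-1)<n$. Choose
$$m_1=\left\lfloor\frac n{16N_h}\right\rfloor u_h,\qquad m_j=u_{h-j+1}\quad(2\le j\le h).$$
Condition (1) holds, and $n/32\le N\le n/16$. Hence $\Gamma$ has at most $n$ vertices, and Lemma 6 gives
$$|P|\ge2^{\log^*n-4}(n/32)^2=2^{-14}\,n^2\,2^{\log^*n}.\qquad∎$$

**Proof of the Corollary:** The proofs above use the mirror property only at the points of a finite set $Z$. This set does not depend on $P$, and each of its points is interior to an edge of $\Gamma$. It is therefore enough to find a simple polygon with $O(N)$ vertices whose boundary agrees with $\Gamma$ near each point of $Z$.

Fill in the squares and bars. Replace each spoke by a triangle having the spoke as one side, and make these triangles thin enough that all pieces remain disjoint. We obtain disjoint convex polygons with at most $20N$ vertices in total.

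Triangulate their vertex set, retaining their sides as edges. Among the edges that join different pieces, choose a spanning tree of the pieces. The union of the pieces and the chosen segments is connected and has no holes. Widen each chosen segment into a narrow corridor that extends slightly beyond its endpoints. If the corridors are narrow enough, they avoid $Z$ and the union is a simple polygon with $O(N)$ vertices.

By Lemma 1, any set realizing this polygon mirrors the required edges at every point of $Z$. It therefore has at least $2^hN^2$ points. Start from the graph of the Theorem for $\lfloor n/C\rfloor$, where $C$ is a constant large enough that the polygon has at most $n$ vertices. For large $n$ we have $\log^*\lfloor n/C\rfloor\ge\log^*n-1$, and the Corollary follows. ∎

## 4. Concluding Remarks

Training sets that realize the polygon of the Corollary exist, by [Bi16, Corollary 1.6]. No decision-boundary consistent scheme can condense them to $O(n^2)$ points, even if it may create new prototypes and use unlimited time.

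The obstruction disappears for the Laguerre distance $|x-p|^2-w_p$, where each prototype has a weight $w_p$. Let $\ell_i(x)=0$ be the equations of the lines supporting the $n$ boundary edges. The convex function $\sum_i|\ell_i(x)|$ is the maximum of affine functions $A\cdot x+B$, one for each cell of the line arrangement. By the standard correspondence with power diagrams [Au87], the prototypes $p=A/2$ with weights $w_p=|p|^2+B$ reproduce these cells. Thus $1+n(n+1)/2$ weighted prototypes always suffice. The Corollary shows that the worst-case storage of the ordinary NN-rule has a strictly larger order of growth.

The Theorem does not depend on exponentially small features. For large $n$, take instead the construction with $h-1$ levels and equality in (1). Its parameter $\delta$ satisfies $1/\delta\le u_h\le n$. Let $q$ be the largest power of two with $16qN_{h-1}\le n$. Place $q$ copies of the fans and squares at unit intervals along the axis, and let them share $qN_{h-1}$ long bars of total height less than $H$. The same count gives the bound of the Theorem with $2^{-15}$ in place of $2^{-14}$. All coordinates are now dyadic rationals with $O(\log n)$ bits, so after scaling the graph lies on an integer grid of polynomial size.

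Two questions are not settled here. The first is the exact order of growth for Voronoi and Gabriel covers, which lies between our lower bound and Bishop's upper bound. The second is whether conforming *Delaunay* triangulations [ET93] always exist with quadratic size. An empty circle through the ends of a Delaunay edge need not be centered on that edge, so Lemma 1 does not extend to them.

## References

[Au87] F. Aurenhammer, "Power diagrams: properties, algorithms and applications," *SIAM Journal on Computing*, vol. 16, 1987, pp. 78–96.

[BE92] M. Bern and D. Eppstein, "Polynomial-size nonobtuse triangulation of polygons," *International Journal of Computational Geometry and Applications*, vol. 2, 1992, pp. 241–255.

[Bi16] C. J. Bishop, "Nonobtuse triangulations of PSLGs," *Discrete & Computational Geometry*, vol. 56, 2016, pp. 43–92. Numbering refers to arXiv:2007.10041.

[Bi18] C. J. Bishop, "Harmonic measure: algorithms and applications," *Proceedings of the International Congress of Mathematicians*, Rio de Janeiro, 2018.

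[BMR95] M. Bern, S. Mitchell and J. Ruppert, "Linear-size nonobtuse triangulation of polygons," *Discrete & Computational Geometry*, vol. 14, 1995, pp. 411–428.

[CH67] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Transactions on Information Theory*, vol. 13, 1967, pp. 21–27.

[Ep22] D. Eppstein, "Finding relevant points for nearest-neighbor classification," *Proceedings of the SIAM Symposium on Simplicity in Algorithms*, 2022, pp. 68–78.

[ET93] H. Edelsbrunner and T. S. Tan, "An upper bound for conforming Delaunay triangulations," *Discrete & Computational Geometry*, vol. 10, 1993, pp. 197–213.

[Ha68] P. E. Hart, "The condensed nearest neighbor rule," *IEEE Transactions on Information Theory*, vol. 14, 1968, pp. 515–516.

[RW23] J. Rohrer and S. Weber, "Reducing nearest neighbor training sets optimally and exactly," arXiv:2302.02132, 2023.

[SDHK95] S. Salzberg, A. L. Delcher, D. Heath and S. Kasif, "Best-case results for nearest-neighbor learning," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 17, 1995, pp. 599–608.

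[TBP84] G. T. Toussaint, B. K. Bhattacharya and R. S. Poulsen, "The application of Voronoi diagrams to nonparametric decision rules," *Computer Science and Statistics: Proceedings of the 16th Symposium on the Interface*, 1984, pp. 97–108.

[To76] I. Tomek, "Two modifications of CNN," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 6, 1976, pp. 769–772.

[To94] G. T. Toussaint, "A counter-example to Tomek's consistency theorem for a condensed nearest neighbor decision rule," *Pattern Recognition Letters*, vol. 15, 1994, pp. 797–801.
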